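\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}
\begin{center}\fbox{\parbox{0.95\textwidth}{\smallskip
{\bf Algorithm \thealgo: #2}\par #3}}\end{center}}
\newcommand{\al}[1]{\textsf{\upshape #1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\flow}{f_{\rm low}}

\title{A multiscale regularization algorithm with optimal evaluation cost
for minimizers of arbitrary order using inexact derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

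\begin{document}
\maketitle

\begin{abstract}
A regularization algorithm is presented that computes strong approximate
minimizers of any order $q$ from inexact derivatives of orders up to $p\ge q$.
An evaluation with accuracy $\varphi$ is charged $\varphi^{-a}$, and the total
cost is bounded for every $a\ge0$. For $a=0$ the result sharpens the evaluation
bound of Gould and Toint (2021): the number of objective values no longer depends
on the tolerances, and the exponent of the second-order tolerance is smaller when
$q>2$. For $a>0$ the cost is reduced by a power of the tolerance. A lower bound
shows that, for all $p$, $q$ and $a$, no deterministic algorithm has smaller
dimension-free exponents.
\end{abstract}

\noindent
\textbf{Keywords:} nonconvex optimization, dynamic accuracy, high-order
minimizers, evaluation complexity, lower bounds.

\section{Introduction: context, definitions, contributions}

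Let $f$ be a $p$ times continuously differentiable, possibly nonconvex, function
on $\RR^n$, and suppose that we wish to solve
\begin{equation}\label{problem}
\min_{x\in\RR^n}f(x).
\end{equation}
When $f$ and its derivatives come from a discretization or an inner iteration,
their accuracy can be chosen, but it has to be paid for. The Explicit Dynamic
Accuracy (EDA) framework \cite{BGMT,CGTbook,GT} describes this situation. An
algorithm issues \emph{requests} $(x,i,\varphi)$ with $0\le i\le p$ and
$\varphi\in(0,1]$. An \emph{admissible answer} is any symmetric tensor
$\overline{\nabla^if}(x)$ such that
\begin{equation}\label{eda}
\|\overline{\nabla^if}(x)-\nabla^if(x)\|\le\varphi .
\end{equation}
Nothing else is known about the errors. Tensors are measured in the operator norm
induced by the Euclidean norm, which for a symmetric $A$ of order $i$ equals
$\max_{\|d\|=1}|A[d]^i|$.

The points we seek are those introduced in \cite{CGTstrong}. Let
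\[
T_{f,j}(x,d)=\sum_{i=0}^j\frac1{i!}\nabla^if(x)[d]^i
\quad\mbox{and}\quad
\phi_{f,j}^{\delta}(x)=f(x)-\min_{\|d\|\le\delta}T_{f,j}(x,d).
\]
Given $q\le p$ and $\epsilon\in(0,1]^q$, the point $x$ is a (strong)
\emph{$\epsilon$-approximate minimizer of order $q$} if there are radii
$\delta_j\in(0,1]$ for which
\begin{equation}\label{opt}
\phi_{f,j}^{\delta_j}(x)\le\epsilon_j\frac{\delta_j^j}{j!}
\qquad(1\le j\le q).
\end{equation}
The main theorem of Gould and Toint \cite{GT} assumes that $f$ is bounded below
and that $f,\nabla f,\dots,\nabla^pf$ are Lipschitz continuous. It states that
their \al{AR$qp$EDA2} algorithm finds such a point after
\begin{equation}\label{GTbound}
\calO\Big(\max_{j\le q}\epsilon_j^{-\frac{p+1}{p-j+1}}\Big)\ \mbox{ if }q\le2,
\qquad
\calO\Big(\max_{j\le q}\epsilon_j^{-\frac{j(p+1)}{p}}\Big)\ \mbox{ if }q>2
\end{equation}
evaluations of $f$, and a number of derivative evaluations of the same order.
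These are the orders known for exact values \cite{Birgin,CGTsecond,CGTbook}. In
that analysis, the accuracy requested of every derivative may fall to the order
of $(\min_j\epsilon_j)^{q+1}$.

A count of evaluations cannot reveal what dynamic accuracy saves, since it treats
crude and accurate values alike. We therefore fix $a\ge0$, charge $\varphi^{-a}$
for a request of accuracy $\varphi$, and call the sum of these charges the
\emph{evaluation cost}. The choice $a=0$ gives the count bounded in
\eqref{GTbound}. As in \cite{GT}, computations that involve no request are free.
Set
\[
b=1+a,\qquad S_r=1+b+\dots+b^{r-1},\qquad
\theta_r=S_r/b^r=b^{-1}+\dots+b^{-r},
\]
so that $S_{r+1}=1+bS_r=S_r+b^r$ and $aS_r=b^r-1$, and define
\begin{equation}\label{pi}
\pi_1=\frac{S_{p+1}}{S_p}=1+a+\frac1{S_p},\qquad
\pi_2=\max_{1\le r\le p-1}\frac{p-r+S_{r+1}}{p-r-1+S_r},\qquad
\pi_j=j\pi_1\quad(j\ge3).
\end{equation}
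Our aim is to show that \emph{the optimal dimension-free evaluation cost of
achieving \eqref{opt} with a deterministic algorithm is of order}
\begin{equation}\label{order}
\max_{1\le j\le q}\epsilon_j^{-\pi_j}.
\end{equation}
The upper bound is Theorem~\ref{main} and the lower bound is
Theorem~\ref{lower}. One reservation is needed. We call $a>0$ \emph{exceptional}
if $\theta_r=p-1-r$ for some $r\in\{1,\dots,p-1\}$, and for such $a$ the term
$j=2$ of our upper bound carries a logarithmic factor. For $a>0$, $\theta_r$
decreases strictly with $a$ and $0<\theta_r<\min[r,1/a]$. Hence there are fewer
than $p$ exceptional values, all in $(0,1)$, and none when $p\le3$.

For $a=0$ we have $S_r=r$, and \eqref{order} is never larger than
\eqref{GTbound}. When $q>2$, the exponent of $\epsilon_2$ drops from $2(p+1)/p$
to $(p+1)/(p-1)$. In addition, the number of values of $f$ is independent of
$\epsilon$, and fewer Lipschitz conditions are needed. The larger gain occurs for
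$a>0$. The following table gives the exponent of $1/\epsilon$ in the cost when
$a=1$ and all tolerances equal $\epsilon$.
\begin{center}
\begin{tabular}{l|cccccc}
$(p,q)$ & $(3,1)$ & $(2,2)$ & $(3,2)$ & $(4,2)$ & $(3,3)$ & $(4,3)$\\ \hline
bound implied by \cite{GT} & $10/3$ & $6$ & $5$ & $14/3$ & $8$ & $31/4$\\
single scale & $7/3$ & $5$ & $7/2$ & $3$ & $7$ & $27/4$\\
optimal exponent \eqref{pi} & $15/7$ & $4$ & $8/3$ & $16/7$ & $45/7$ & $31/5$
\end{tabular}
\end{center}
The middle row is our algorithm tuned for $a=0$, in which case it evaluates all
derivatives afresh at each iterate, as standard methods do. For $p\ge2$ and
$q\ne2$, no deterministic method with the evaluation count \eqref{GTbound} can do
better than that row (Corollary~\ref{separation}).

Several of our ingredients have antecedents. Accuracy-dependent prices have been
studied for convex first-order methods by Van Dessel and Glineur \cite{VDG} and by
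Paing and Jacot \cite{PJ}. Updating a gradient by integrating Hessians is due, in
a stochastic setting, to Arjevani et al.\ \cite{Arj}, and Shyam and Bullins
\cite{SB} apply the idea to all orders with oracles of fixed bias. Kabgani
\cite{Kab} refreshes two derivative tensors at different rates, the higher one
less often; our rates run in the opposite direction. Sums of proximal terms with
different centres occur in Allen-Zhu's recursive regularization \cite{AZ}, and
Gratton, Jerad and Toint \cite{GJT} dispense with objective values for $q\le2$.
Our lower bound combines the resisting oracle of Nemirovski and Yudin \cite{NY}
with a chain in the manner of Carmon, Duchi, Hinder and Sidford \cite{CDHS}, whose
result covers the case $a=0$, $q=1$, even for randomized methods. Chains with
negative curvature appear in \cite{Arj}. What is added here is a hierarchy of
proximal terms that absorbs integration errors scale by scale, and a chain whose
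links remain hidden from inexact derivatives of all orders at once.

Throughout, $C$ denotes a positive constant that depends only on $p$ and $a$ and
may change from line to line.

\section{Controlling the accuracy of Taylor increments}

In this section $g$ is a $p$ times continuously differentiable function, which
will later be a multiple of $f$, and $\calT_x(z)=T_{g,p}(x,z-x)$. Error bounds
are derived under the condition
\begin{equation}\label{lip}
\|\nabla^pg(x)-\nabla^pg(y)\|\le\|x-y\|\qquad(x,y\in\RR^n),
\end{equation}
which by Taylor's theorem implies that
\begin{equation}\label{taylor}
\|\nabla^i(g-\calT_x)(z)\|\le\|z-x\|^{p+1-i}\qquad(0\le i\le p).
\end{equation}

If $y$ is close to $c$, the \emph{increment} $\calT_y-\calT_c$ is cheaper to
approximate than $\calT_y$, because its low-order coefficients are integrals of
higher derivatives over a short segment. Our basic tool, the \al{INCR} algorithm,
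therefore requests only the $r$ highest derivatives. The higher the order, the
more often and the less accurately it is requested.

\algo{incr}{Approximate a Taylor increment, $D=\al{INCR}(c,y,r,\varphi)$}{
\begin{description}
\item[Step 0: Spacings and accuracies.] We are given $r\in\{1,\dots,p\}$ and
$\varphi\in(0,1]$. Write $y=c+su$ with $s\ge0$ and $\|u\|=1$, let
$\iota=p+1-r$, and set
\begin{equation}\label{spacing}
\ell_i=\varphi^{\,b^{i-\iota}/S_r},\qquad
\varphi_i=\ell_i\ell_{i+1}\cdots\ell_p\qquad(\iota\le i\le p).
\end{equation}
\item[Step 1: Integration.] Let $A_{p+1}=0$. For $i=p,\dots,\iota$, request
$\nabla^ig$ with accuracy $\varphi_i$ at the points $c+tu$,
$t\in\{0,\ell_i,2\ell_i,\dots\}\cap[0,s]$, and define, for $t\in[0,s]$ and
$t_i=\ell_i\lfloor t/\ell_i\rfloor$,
\[
A_i(t)=\overline{\nabla^ig}(c+t_iu)+\int_{t_i}^tA_{i+1}(t')[u]\,dt'.
\]
For $i=\iota-1,\dots,1$, define $A_i(t)=\int_0^tA_{i+1}(t')[u]\,dt'$.
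\item[Step 2: End points.] For $\iota\le i\le p$, request approximations $X_i$
of $\nabla^ig(c)$ and $Y_i$ of $\nabla^ig(y)$ with accuracy $\varphi$. Return
\[
D(z)=\sum_{i=1}^{\iota-1}\frac{A_i(s)[z-y]^i}{i!}
+\sum_{i=\iota}^p\frac{Y_i[z-y]^i-X_i[z-c]^i}{i!}.
\]
\end{description}}

\noindent
The $A_i$ are piecewise polynomial, so the integrals are explicit. Since
$\varphi_i=\varphi^{(S_r-S_{i-\iota})/S_r}$, with $S_0=0$, the choice
\eqref{spacing} gives
\begin{equation}\label{balance}
\varphi=\varphi_\iota\le\varphi_i\le1\quad\mbox{and}\quad
\varphi_i^a\,\ell_i=\varphi^{1/\theta_r}\qquad(\iota\le i\le p).
\end{equation}
Thus all orders cost the same per unit length.

\begin{lemma}\label{incr-l}
Let $R\in(0,1]$, $\|y-c\|\le4R$ and $v=\varphi R^{p+1-r}$. Then \al{INCR} costs
at most $p\,(3\varphi^{-a}+4R\varphi^{-1/\theta_r})$. If \eqref{lip} holds and $x$
is within distance $4R$ of both $c$ and $y$, then
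\begin{equation}\label{incr-err}
\big\|\nabla^i\big(D-\calT_y+\calT_c\big)(x)\big\|\le\kappa_I\frac v{R^i}
\quad(1\le i\le p),\qquad\mbox{where }\kappa_I=2e^8(p+1).
\end{equation}
\end{lemma}

\begin{proof}
Order $i$ costs at most $(1+4R/\ell_i)\varphi_i^{-a}+2\varphi^{-a}$, and
\eqref{balance} gives the first claim. Next, we have
\begin{equation}\label{track}
\|A_i(t)-\nabla^ig(c+tu)\|\le(p+2-i)\varphi_i\qquad(\iota\le i\le p).
\end{equation}
Indeed, for $i=p$ the error is at most $\varphi_p+\ell_p=2\varphi_p$ by
\eqref{lip}. For $i<p$, downward induction bounds it by
$\varphi_i+\ell_i(p+1-i)\varphi_{i+1}=(p+2-i)\varphi_i$.

Let $\tilde g(z)=g(z)-T_{g,\iota-1}(c,z-c)$. Its derivatives of order $i<\iota$
vanish at $c$, and those of order $i\ge\iota$ are the derivatives of $g$.
Integrating \eqref{track} with $i=\iota$ repeatedly, we find that
\[
\|A_i(s)-\nabla^i\tilde g(y)\|\le(p+1)\varphi\frac{(4R)^{\iota-i}}{(\iota-i)!}
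\le e^4(p+1)\frac v{R^i}\qquad(1\le i<\iota).
\]
For $i\ge\iota$, the errors in $X_i$ and $Y_i$ are at most $\varphi\le v/R^i$.
Now $\calT_y-\calT_c$ is unchanged if $g$ is replaced by $\tilde g$. Hence
$D-\calT_y+\calT_c$ is the difference of two polynomials of degree at most $p$
whose $i$-th derivatives, at $y$ and at $c$ respectively, have norm at most
$e^4(p+1)v/R^i$ for $i\ge1$. Expanding either polynomial about $x$ multiplies
this bound by at most $\sum_l4^l/l!=e^4$, which proves \eqref{incr-err}.
\end{proof}

We next decide what error $v$ to tolerate on a segment of length about $R$. Such
a segment will be made to yield a decrease of order $v$. Given a parameter
$W\ge1$, the intended cost per unit decrease, we therefore want the increment to
cost about $Wv$. Define
\begin{equation}\label{vertices}
\rho_r=W^{-1/(p-r+S_{r+1})},\quad w_r=\rho_r^{\,p+1-r+S_r},
\quad\mbox{so that}\quad Ww_r=\rho_r^{\,1-b^r}=\rho_r^{-aS_r}
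\qquad(1\le r\le p).
\end{equation}
If $a=0$ or $W=1$, all the pairs $(\rho_r,w_r)$ coincide. Otherwise
$\rho_1<\dots<\rho_p<1$. Let $w$ be the function on $[\rho_1,\rho_p]$ such that
$w(\rho_r)=w_r$ and $\log w(R)$ is affine in $\log R$ on each
$[\rho_r,\rho_{r+1}]$. The \emph{levels} $m=0,\dots,K$ have radii and weights
\[
R_m=2^{m-K}\rho_p\quad\mbox{and}\quad v_m=w(R_m),
\qquad\mbox{where }K=\lfloor\log_2(\rho_p/\rho_1)\rfloor .
\]
For $m<K$, the \emph{level-$m$ increment} from $c$ to $y$ is
$\al{INCR}(c,y,r,v_m/R_m^{p+1-r})$, where $\rho_r\le R_m<\rho_{r+1}$. Finally, we
write
\[
\tau_j=W^{-1/\pi_j},
\]
and we let $\hat\tau_j=\tau_j$, except that $\hat\tau_2=(1+\log W)\tau_2$ when
$a$ is exceptional.

\begin{lemma}\label{scales}
\begin{itemize}
\item[(i)] We have $2v_m\le v_{m+1}\le2^pv_m$ for $m<K$, $v_m\le R_m^{p+1}\le1$
for all $m$, and $R_0^{p+1}\le2^{p+1}v_0$.
\item[(ii)] A level-$m$ increment over a distance at most $4R_m$ is well defined
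and costs at most $7pWv_m$. Moreover $\tau_1=v_K/R_K$ and $\tau_1^{-a}=Wv_K$.
\item[(iii)] We have $\sum_mv_m/R_m\le C\tau_1$. If $p\ge2$, then
$\tau_1\le\tau_2$ and $\sum_mv_m/R_m^2\le C\hat\tau_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $r<p$ and let $\varphi(R)=w(R)/R^{p+1-r}$ on $[\rho_r,\rho_{r+1}]$. Then
$\varphi(\rho_r)=\rho_r^{S_r}$ and $\varphi(\rho_{r+1})=\rho_{r+1}^{bS_r}$. By
\eqref{vertices} and $S_r\ge r$, the relations
\begin{equation}\label{ends}
\varphi\le1,\qquad w\le R^{p+1},\qquad\varphi^{-a}\le Ww,\qquad
R\varphi^{-1/\theta_r}=Ww
\end{equation}
hold at both ends of the interval. They are affine in the logarithms, so they
hold throughout. With Lemma~\ref{incr-l}, this proves the first part of (ii). The
second part follows from \eqref{vertices} with $r=p$, because
$w_p/\rho_p=\rho_p^{S_p}=\tau_1$.

The equality in \eqref{ends} shows that $w(R)$ is proportional to $R^{\alpha_r}$
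on $[\rho_r,\rho_{r+1}]$, where
\[
\alpha_r=1+\frac{p-r}{1+\theta_r}\in\Big[1+\frac1p,\;p\Big].
\]
Since $w_1=\rho_1^{p+1}$ and $\rho_1\le R_0<2\rho_1$, (i) follows. Also,
$v_m/R_m$ grows by a factor of at least $2^{1/p}$ per level, which gives the first
bound in (iii).

Let $p\ge2$. The $\alpha_r$ decrease strictly with $r$, and $\alpha_{p-1}<2$.
Hence $w(R)/R^2$ is largest at some $\rho_r$ with $r\le p-1$, and its maximum is
\[
\max_{1\le r\le p-1}\rho_r^{\,p-1-r+S_r}=\tau_2 .
\]
In particular $\tau_2\ge v_K/R_K^2\ge\tau_1$. If $a=0$, then $K=0$ and we are done.
If $a>0$ is not exceptional, no $\alpha_r$ equals 2. The terms $v_m/R_m^2$ then
decay geometrically on either side of the maximizer, at a rate depending only on
$p$ and $a$. If $a$ is exceptional, we use $K+1\le1+\log_2W$.
\end{proof}

\noindent
If $a\ge1$ or $p\le3$, then $\alpha_r\ge2$ for $r\le p-2$, and so
$\pi_2=1+a+2/S_{p-1}$. For small $a>0$ and $p\ge4$, an intermediate scale
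determines $\pi_2$.

\section{The \al{AR$qp$MS} algorithm}

Our multiscale (MS) method has an inner and an outer part. The inner part,
\al{SWEEP}, keeps an \emph{anchor} $c_m$ and a list $\calL_m$ of polynomials for
each level. The current iterate is $x=c_0$, and the model is
\begin{equation}\label{model}
M(z)=\sum_{m=0}^K\sum_{D\in\calL_m}D(z)
+\kappa\sum_{m=0}^Kv_m\frac{\|z-c_m\|^2}{R_m^2}+\kappa\|z-x\|^{p+1},
\end{equation}
where $\kappa=26\kappa_B$ and $\kappa_B=2^{p+1}\kappa_I$. A \emph{fresh expansion}
at $y$ is the polynomial $\sum_{i=1}^p\overline{\nabla^ig}(y)[z-y]^i/i!$, with all
derivatives requested with accuracy $\tau_1$.

\algo{sweep}{Multiscale descent, $\al{SWEEP}(g,x_{\rm in},W)$}{
\begin{description}
\item[Step 0: Initialization.] Set $c_0=\dots=c_K=x_{\rm in}$ and $V=0$. Let
$\calL_K$ consist of a fresh expansion at $x_{\rm in}$, and let the other lists be
empty.
\item[Step 1: Step calculation.] With $x=c_0$, find $y$ such that $M(y)\le M(x)$
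and either
\begin{equation}\label{far}
\|y-c_m\|\ge R_m\quad\mbox{for some }m,
\end{equation}
or
\begin{equation}\label{modelopt}
\begin{gathered}
\|\nabla M(y)\|\le\tau_1,\qquad
\nabla^2M(y)\succeq-\tau_2I\ \ \mbox{(if $q\ge2$)},\\
M(y+d)\ge M(y)-\tau_j^{j+1}\quad\mbox{for }\|d\|\le\tau_j
\mbox{ and }3\le j\le q.
\end{gathered}
\end{equation}
If \eqref{far} fails, return $y$ with the outcome {\tt critical}.
\item[Step 2: Choice of level.] Let $m^\circ$ be the largest $m$ satisfying
\eqref{far}. Let $m^+$ be the smallest $m\ge m^\circ$ such that $m=K$ or
$|\calL_m|<2^{p+1}$.
\item[Step 3: Update.] If $m^+<K$, append to $\calL_{m^+}$ the level-$m^+$
increment from $c_{m^+}$ to $y$. If $m^+=K$, replace the element of $\calL_K$ by a
fresh expansion at $y$. Empty $\calL_m$ for $m<m^+$, set $c_m=y$ for $m\le m^+$,
and add $v_{m^+}$ to $V$.
\item[Step 4: Budget test.] If $V\ge1$, return $y$ with the outcome
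{\tt descent}. Otherwise go to Step~1.
\end{description}}

The outer part adapts the scaling of $f$, so that no Lipschitz constant has to be
known. We write $\hat\epsilon_j=\epsilon_j$, except that
$\hat\epsilon_2=\epsilon_2/(1+|\log\epsilon_2|)$ when $a$ is exceptional.

\algo{outer}{Multiscale adaptive regularization (\al{AR$qp$MS})}{
\begin{description}
\item[Step 0: Initialization.] We are given $x_0$, $p\ge q\ge1$, $a\ge0$ and
$\epsilon\in(0,1]^q$. Set $\sigma_0=1$ and $k=0$.
\item[Step 1: Sweep.] Set $W=W_k=\max_{j\le q}(\sigma_k^2/\hat\epsilon_j)^{\pi_j}$
and $y_k=\al{SWEEP}(f/\sigma_k,x_k,W)$. If the outcome is {\tt descent}, go to
Step~3.
\item[Step 2: Termination test.] Let $\delta_j=1$ for $j\le2$ and
$\delta_j=\tau_j$ for $j\ge3$. Request $\nabla^if(y_k)$, $1\le i\le q$, with
accuracy $\tau_1$, and let $\overline\phi_j$ be the value of
$\phi_{f,j}^{\delta_j}(y_k)$ computed from the answers. If
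\begin{equation}\label{test}
\overline\phi_j+2\tau_1\delta_j\le\epsilon_j\delta_j^j/j!\qquad(1\le j\le q),
\end{equation}
terminate with $x_\epsilon=y_k$. Otherwise the iteration is \emph{unsuccessful};
go to Step~4.
\item[Step 3: Acceptance test.] Request $f(x_k)$ and $f(y_k)$ with accuracy
$1/8$. The iteration is \emph{successful} if
$\overline f(x_k)-\overline f(y_k)\ge3/4$, and \emph{unsuccessful} otherwise.
\item[Step 4: Update.] Set $(x_{k+1},\sigma_{k+1})=(y_k,\sigma_k)$ if the
iteration is successful, and $(x_{k+1},\sigma_{k+1})=(x_k,2\sigma_k)$ if not.
Increase $k$ by one and go to Step~1.
\end{description}}

\noindent
Some features of these algorithms deserve comment.
\begin{itemize}
\item Step~1 of \al{SWEEP} is well defined. The model is coercive, and any of its
global minimizers satisfies $M(y)\le M(x)$ and \eqref{modelopt}.
\item Since $\sigma_k\ge1$, a request for $f/\sigma_k$ is served by making the
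same request for $f$ and dividing the answer by $\sigma_k$.
\item The lists behave like the digits of a counter. When one is full, or when
the iterate has moved far, several short increments are replaced by one longer
increment. This stops errors from accumulating.
\item The objective need not decrease at every step of \al{SWEEP}. Progress is
measured instead by the proximal term that disappears when an anchor moves.
\item When $a=0$ there is one level, and \al{INCR} is never called.
\end{itemize}

We first record the properties of \al{SWEEP} that do not depend on \eqref{lip}.
Let $V^\circ$ denote the sum of the $v_{m^\circ}$ over the updates made so far.

\begin{lemma}\label{book}
After Step~0 and after each execution of Step~3 of \al{SWEEP}, the following hold.
\begin{itemize}
\item[(i)] $\|c_0-c_m\|<R_m$ for all $m$.
\item[(ii)] For $m<K$, the list $\calL_m$ consists of at most $2^{p+1}$ level-$m$
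increments, taken along the edges of a polygonal line from $c_{m+1}$ to $c_m$.
All vertices of this line are within distance $2R_m$ of $c_{m+1}$.
\item[(iii)] $V\le2V^\circ$.
\end{itemize}
Moreover, \al{SWEEP} terminates and costs at most $15pW$.
\end{lemma}

\begin{proof}
Both (i) and (ii) hold initially. In an update, $\|y-c_m\|<R_m$ for all $m>m^+$,
because $m^+\ge m^\circ$. The anchors and lists of these levels do not change, and
all other anchors move to $y$. This preserves (i). It also preserves (ii), since
the only new vertex in a nonempty list is $y$, which lies within
$R_{m^++1}=2R_{m^+}$ of $c_{m^++1}$.

Let $N_m$ and $N_m^\circ$ count the updates with $m^+=m$ and with $m^\circ=m$,
respectively. If $m^+=m>m^\circ$, then $\calL_{m-1}$ has $2^{p+1}$ elements and is
emptied. Hence $N_0\le N_0^\circ$ and $N_m\le N_m^\circ+2^{-(p+1)}N_{m-1}$ for
$m\ge1$. Multiplying by $v_m\le2^pv_{m-1}$ and summing gives $V\le V^\circ+V/2$,
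which is (iii).

Every update adds at least $v_0>0$ to $V$, so the algorithm terminates, and it
does so with $V<2$. By (ii), a level-$m$ increment covers a distance of at most
$4R_m$. By Lemma~\ref{scales}(ii), Step~0 then costs at most $pW$ and each update
at most $7pWv_{m^+}$. The total is at most $pW+7pWV\le15pW$.
\end{proof}

\section{Evaluation cost of the \al{AR$qp$MS} algorithm}

We make two assumptions on problem \eqref{problem}.
\begin{description}
\item[f.DL:] $f$ is $p$ times continuously differentiable, and there is an
$L\ge1$ such that $\nabla^jf$ is Lipschitz continuous with constant $L$ for $j=p$
and for $3\le j\le q$.
\item[f.Bb:] $f\ge\flow$ on $\RR^n$ for some constant $\flow$.
\end{description}
Until Section~\ref{final-s}, we study one call to \al{SWEEP} for a function $g$
that satisfies \textbf{f.DL} with $L=1$. The error made at level $m$ is the
polynomial
\[
B_m=\sum_{D\in\calL_m}D-\big(\calT_{c_m}-\calT_{c_{m+1}}\big),
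\qquad\mbox{with the convention }\calT_{c_{K+1}}=0 .
\]
Since the Taylor polynomials telescope, we have, up to an additive constant,
\begin{equation}\label{split}
M(z)=\calT_x(z)+\sum_{m=0}^KP_m(z)+\kappa\|z-x\|^{p+1},\qquad
P_m(z)=B_m(z)-B_m(c_m)+\kappa v_m\frac{\|z-c_m\|^2}{R_m^2}.
\end{equation}
Each $B_m$ is small at its own scale.

\begin{lemma}\label{Bm}
After Step~0 and after each update, let $x=c_0$ and $t_m=\max[1,\|z-x\|/R_m]$.
Then, for all $z$, all $m$ and $1\le i\le p$,
\[
|B_m(z)-B_m(x)|\le2\kappa_Bv_mt_m^p
\quad\mbox{and}\quad
\|\nabla^iB_m(z)\|\le3\kappa_B\frac{v_m}{R_m^i}t_m^{p-i}.
\]
\end{lemma}

\begin{proof}
Let $m<K$. By Lemma~\ref{book}, $B_m$ is the sum of the errors of at most
$2^{p+1}$ increments whose end points are within $4R_m$ of $x$. Lemma~\ref{incr-l}
gives $\|\nabla^iB_m(x)\|\le\kappa_Bv_m/R_m^i$. The same bound holds for $m=K$,
because $\|\nabla^iB_K(c_K)\|\le\tau_1\le v_K/R_K^i$ and $\|x-c_K\|<R_K$. Both
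claims follow by expanding $B_m$, which has degree at most $p$, about $x$.
\end{proof}

\subsection{The outcome {\tt descent}}

We now show that the proximal terms pay for the errors.

\begin{lemma}\label{descent}
If \al{SWEEP} returns $y$ with the outcome {\tt descent}, then
$g(x_{\rm in})-g(y)\ge1$.
\end{lemma}

\begin{proof}
Consider the potential $\Psi=g(x)+\sum_mP_m(x)$, whose initial value is
$g(x_{\rm in})$. Take an update from $x$ to $y$, and let $s=\|y-x\|$. For $m>m^+$
the function $P_m$ is unchanged, and for $m\le m^+$ the new $P_m$ vanishes at $y$.
The new potential is therefore $\Psi^+=g(y)+\sum_{m>m^+}P_m(y)$. Using
$M(y)\le M(x)$, \eqref{split}, \eqref{taylor} and
$\|y-c_{m^\circ}\|\ge R_{m^\circ}$, we obtain
\begin{align*}
\Psi-\Psi^+&\ge\calT_x(y)-g(y)+\kappa s^{p+1}+\sum_{m\le m^+}P_m(y)\\
&\ge(\kappa-1)s^{p+1}+\kappa v_{m^\circ}-\sum_{m\le m^+}|B_m(y)-B_m(c_m)|,
\end{align*}
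where all quantities on the right are those before the update.

By Lemmas~\ref{Bm} and \ref{book}(i), the $m$-th term of the last sum is at most
$2\kappa_Bv_m(1+\max[1,s/R_m]^p)$. Lemma~\ref{scales}(i) gives
$v_m(s/R_m)^p\le R_ms^p$ and $\sum_{m\le m^+}v_m\le2v_{m^+}$, and the radii smaller
than $s$ sum to at most $2s$. The sum is thus at most
$8\kappa_Bv_{m^+}+4\kappa_Bs^{p+1}$, and
\[
\Psi-\Psi^+\ge26\kappa_Bv_{m^\circ}-8\kappa_Bv_{m^+}.
\]
By Lemma~\ref{book}(iii), the potential decreases in total by at least
$26\kappa_BV^\circ-8\kappa_BV\ge5\kappa_BV\ge5\kappa_B$. After the last update,
Lemma~\ref{Bm} gives $\Psi\ge g(y)-2\kappa_B\sum_mv_m\ge g(y)-4\kappa_B$. Hence
$g(x_{\rm in})-g(y)\ge\kappa_B\ge1$.
\end{proof}

\subsection{The outcome {\tt critical}}

If the trial point is close to every anchor, its optimality for the model
transfers to $g$.

\begin{lemma}\label{critical}
If \al{SWEEP} returns $y$ with the outcome {\tt critical}, then
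\[
\phi_{g,j}^{\delta_j}(y)\le C\hat\tau_j\delta_j^j\qquad(1\le j\le q),
\]
where $\delta_j=1$ for $j\le2$ and $\delta_j=\tau_j$ for $j\ge3$.
\end{lemma}

\begin{proof}
Let $E=M-g$. We have $\|y-c_m\|<R_m$ for all $m$, and in particular
$\|y-x\|<R_0$. By \eqref{split}, \eqref{taylor} and Lemmas~\ref{Bm} and
\ref{scales},
\[
\|\nabla^iE(y)\|\le C\Big(R_0^{p+1-i}+\sum_m\frac{v_m}{R_m^i}\Big)
\le C\sum_m\frac{v_m}{R_m^i}\le C\hat\tau_i\qquad(1\le i\le\min[2,q]).
\]
With \eqref{modelopt}, this gives $\phi_{g,1}^1(y)=\|\nabla g(y)\|\le C\tau_1$. If
$q\ge2$, it also gives $\nabla^2g(y)\succeq-C\hat\tau_2I$, and therefore
$\phi_{g,2}^1(y)\le C(\tau_1+\hat\tau_2)\le C\hat\tau_2$.

Now let $3\le j\le q$ and $\delta=\tau_j$, so that $\delta^p\le\delta^j=\tau_1$. If
$\|z-y\|\le\delta$, then $\|z-c_m\|\le R_m+\delta$ for all $m$, and the same
results yield
\begin{align*}
\|\nabla E(z)\|
&\le C\Big((R_0+\delta)^p+\sum_m\frac{v_m}{R_m}\max[1,\delta/R_m]^{p-1}\Big)\\
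&\le C\Big(\tau_1+\delta^p+\sum_{m:\,R_m<\delta}R_m\delta^{p-1}\Big)\le C\delta^j .
\end{align*}
By \eqref{modelopt}, $g(y+d)\ge g(y)-C\delta^{j+1}$ whenever $\|d\|\le\delta$.
Since $\nabla^jg$ has Lipschitz constant 1, we also have
$T_{g,j}(y,d)\ge g(y+d)-\delta^{j+1}$. Hence
$\phi_{g,j}^\delta(y)\le C\delta^{j+1}=C\tau_j\delta^j$.
\end{proof}

\subsection{The final cost bound}\label{final-s}

It remains to bound $\sigma_k$ and to count the sweeps.

\begin{theorem}\label{main}
Let $1\le q\le p$ and $a\ge0$, and suppose that \textbf{f.DL} and \textbf{f.Bb}
hold. There are constants $\sigma_{\max}$ and $\kappa_{\rm MS}$, depending only on
$p$, $a$ and $L$, with the following property. For every $\epsilon\in(0,1]^q$ and
all admissible answers, the \al{AR$qp$MS} algorithm returns a point $x_\epsilon$
satisfying \eqref{opt}, with $\delta_j=1$ for $j\le2$. Its evaluation cost is at
most
\begin{equation}\label{mainbound}
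\kappa_{\rm MS}\,\big(1+f(x_0)-\flow\big)\max_{1\le j\le q}\hat\epsilon_j^{\,-\pi_j},
\end{equation}
where the $\pi_j$ are given by \eqref{pi}, and $\hat\epsilon_j=\epsilon_j$ unless
$j=2$ and $a$ is exceptional. It requests at most
\[
4\big(f(x_0)-\flow\big)+2\log_2\sigma_{\max}
\]
values of $f$, each with accuracy $1/8$.
\end{theorem}

\begin{proof}
In Step~2, we have
$|\overline\phi_j-\phi_{f,j}^{\delta_j}(y_k)|\le\tau_1\sum_{i\ge1}\delta_j^i/i!
\le2\tau_1\delta_j$. Thus \eqref{test} implies \eqref{opt}, whatever the value of
$\sigma_k$.

Suppose that $\sigma_k\ge L$, so that Lemmas~\ref{descent} and \ref{critical} apply
to $g=f/\sigma_k$. If the outcome is {\tt descent}, then
$f(x_k)-f(y_k)\ge\sigma_k\ge1$ and the iteration is successful. If it is
{\tt critical}, note that $\tau_1\delta_j\le\hat\tau_j\delta_j^j$ for every $j$.
The left-hand side of \eqref{test} is then at most
$C\sigma_k\hat\tau_j\delta_j^j$. The choice of $W_k$ gives
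$\tau_j\le\hat\epsilon_j/\sigma_k^2$, and hence
\[
\hat\tau_j\le C(1+\log\sigma_k)\,\epsilon_j/\sigma_k^2 .
\]
For $j=2$ and exceptional $a$, this uses
$\hat\tau_2\le\pi_2\tau_2(1+|\log\tau_2|)$, the fact that $t(1+|\log t|)$ increases
on $(0,1]$, and the bound $|\log\hat\epsilon_2|\le2|\log\epsilon_2|$. It follows
that \eqref{test} holds if, in addition, $\sigma_k\ge\sigma_*$, where $\sigma_*$
depends only on $p$ and $a$.

No iteration with $\sigma_k\ge\max[L,\sigma_*]$ is therefore unsuccessful. Hence
$\sigma_k\le\sigma_{\max}=2\max[L,\sigma_*]$ for all $k$, and there are at most
$\log_2\sigma_{\max}$ unsuccessful iterations. Every successful iteration reduces
$f$ by at least $1/2$, so there are at most $2(f(x_0)-\flow)$ of them. Thus the
algorithm terminates. Each of these iterations requests at most two values of $f$,
and the final one requests none.

By Lemmas~\ref{book} and \ref{scales}(ii), iteration $k$ costs at most
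$15pW_k+q\tau_1^{-a}+2\cdot8^a\le(16p+2\cdot8^a)W_k$. Since
$W_k\le\max_j(\sigma_{\max}^2/\hat\epsilon_j)^{\pi_j}$, the bound
\eqref{mainbound} follows.
\end{proof}

\section{Sharpness among all deterministic algorithms}

The sharpness statement of \cite{GT} concerns the behaviour of one algorithm. We
now show that the exponents \eqref{pi} are forced on every deterministic
algorithm, that is, on every rule that determines the next request, or the point
to be returned, from the previous answers. For $\Delta\ge3$, let $\calF(n,\Delta)$
be the class of $C^\infty$ functions on $\RR^n$ such that
\[
f(0)-\inf f\le\Delta,\qquad\|\nabla f\|\le\sqrt{\Delta+1},\qquad
\|\nabla^if\|\le1\quad(2\le i\le p+1).
\]
With $x_0=0$, these functions satisfy both our assumptions and those of \cite{GT}.
In this section, $C$ depends on $p$ only.

\subsection{Hiding slope and curvature}

We begin with a function that climbs from 0 to 1 although its derivatives vanish
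wherever they have been inspected. Empty products equal 1.

\begin{lemma}\label{ramp}
Let $k\ge1$ and $1\le m_1\le\dots\le m_{k-1}$, and let $Z_i\subset\RR$ have at most
$m_i$ elements $(1\le i<k)$. There is a $C^\infty$ function $\eta:\RR\to[0,1]$,
equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, such that
\[
\eta^{(i)}=0\mbox{ on }Z_i\quad(1\le i<k),\qquad
|\eta^{(i)}|\le C_k\,m_1\cdots m_{i-1}\quad(1\le i\le k),
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, any fixed smooth step will do. For $k\ge2$,
divide $(0,1)$ into $J=\lceil2km_1\rceil\le3km_1$ equal open cells. Call a cell
good if it contains no point of $Z_1$, and at most $m_i/m_1$ points of $Z_i$ for
each $i\ge2$. Each $Z_i$ disqualifies at most $m_1$ cells, so at least half of the
cells are good.

Let $\zeta$ vanish outside the good cells. On a good cell, let it rise from 0 to 1
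on the first third, equal 1 on the second, and return to 0 on the last. For the
rise and the fall, we use affine reparametrizations of the functions given by the
case $k-1$, with the numbers $m_{i+1}/m_1$ and the points of $Z_{i+1}$ in the cell
$(1\le i\le k-2)$. Then $\zeta$ is $C^\infty$, $0\le\zeta\le1$,
$\int_0^1\zeta\ge1/6$, and $\zeta^{(i)}=0$ on $Z_{i+1}$ for $0\le i\le k-2$.
Moreover, for $1\le i\le k-1$,
\[
|\zeta^{(i)}|\le C_{k-1}(3J)^i\,\frac{m_2\cdots m_i}{m_1^{i-1}}
\le C_{k-1}(9k)^i\,m_1\cdots m_i .
\]
The function $\eta(z)=\int_0^z\zeta\big/\int_0^1\zeta$ has the required properties.
\end{proof}

We next link such functions into a chain. For $j\in\{1,2\}$ with $j\le p$, a
\emph{$j$-schedule} is a sequence
\[
1\ge R=\ell_0=\dots=\ell_j\ge\ell_{j+1}\ge\dots\ge\ell_p>0,
\]
to which we associate $\varphi_i=\ell_i\cdots\ell_p$ and $\varphi_{p+1}=1$. A
request $(x,i,\varphi)$ is \emph{sharp} if $i\ge j$ and $\varphi<\varphi_i$. We
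write $Q_i$ for the number of sharp requests of order $i$.

\begin{lemma}\label{chain}
There is a $\kappa_0\in(0,1]$, depending only on $p$, for which the following
holds. Take a $j$-schedule and integers $N\ge2$, $Q\ge0$ and $n\ge N+Q+1$. Take a
deterministic algorithm on $\RR^n$ that returns a point after at most $Q$ requests,
whatever the answers. Then there are a $C^\infty$ function $f$ with
\begin{equation}\label{fbounds}
|f|\le\tfrac12N\varphi_0,\qquad\|\nabla f\|\le\sqrt N\varphi_1,\qquad
\|\nabla^if\|\le\varphi_i\quad(2\le i\le p+1),
\end{equation}
and admissible answers, such that either $\sum_{i=j}^p\ell_iQ_i\ge(N-1)R$, or the
returned point $x$ satisfies
\begin{equation}\label{bad}
\nabla^jf(x)[u]^j\le-\kappa_0\varphi_j\quad\mbox{for some unit vector }u.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_i=R/\ell_i$ and $\mu_i=\nu_0\cdots\nu_{i-1}=R^i\varphi_i/\varphi_0$. Both
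sequences are nondecreasing, and $\nu_0=\dots=\nu_j=1$. By a \emph{ramp} we mean a
function given by Lemma~\ref{ramp} with $k=p+1-j$ and $m_i=\nu_{j+i}$.

$\bullet$ \emph{The links.} Fix $C^\infty$ functions $\psi$ and $\chi$ with compact
support, such that $|\psi|\le1/2$ and $\psi(y)=y/10$ for $|y|\le4$, while $\chi$
vanishes near 0, $\chi^{(j)}\ge0$ on $[-1,1]$ and $\chi^{(j)}(z)\ge2$ for
$1\le|z|\le4$. Given a ramp $\eta$, choose $H$ with $H^{(j)}(z)=\eta(|z|-2)$, and
define the link
\begin{align*}
G(z,y)&=\sum_{l=0}^j(-1)^{j-l}\binom jlH\big(z+l\psi(y)\big)\\
&=\psi(y)^j\int_{[0,1]^j}H^{(j)}\big(z+(s_1+\dots+s_j)\psi(y)\big)\,ds .
\end{align*}
These expressions show that
\begin{equation}\label{link}
G=0\ \mbox{ if }|z|\le1,\qquad G=\psi(y)^j\ \mbox{ if }|z|\ge4,\qquad
|G|\le1,\qquad|\partial_z^jG|\le2 .
\end{equation}
Lemma~\ref{ramp} gives $|H^{(i)}|\le C\mu_i$ for $j\le i\le p+1$. Regard $G$ as a
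function of $z$ and $\psi(y)$. Its partial derivatives of order $i\ge j$ are then
bounded by $C\mu_i$. When $j=2$, those of order one are bounded by $C$, being
differences of values of the 1-Lipschitz function $H'$ at points at most 1 apart.
As $\mu_i$ is nondecreasing, the chain rule yields
\begin{equation}\label{linkder}
\|\nabla^iG\|\le C\mu_i\qquad(0\le i\le p+1).
\end{equation}
Since $\psi$ is linear near 0, we also have
\begin{equation}\label{hidden}
\nabla^iG(z,0)[d]^i=H^{(i)}(z)\sum_{l=0}^j(-1)^{j-l}\binom jl
\Big(d_1+\frac{l\,d_2}{10}\Big)^i .
\end{equation}
This vanishes for $i<j$, because the sum is then a $j$-th difference of a
polynomial of lower degree. For $i>j$, it vanishes whenever
$\eta^{(i-j)}(|z|-2)=0$.

$\bullet$ \emph{The chain.} Given links $G_1,\dots,G_{N-1}$ and orthonormal vectors
$u_1,\dots,u_N$, write $z_t=u_t^Tx/R$ and set
\[
f_t(x)=-\frac{\varphi_0}{C_0}\Big(\psi(z_1)^j+\sum_{l=1}^t\chi(z_l)
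+\sum_{l=1}^{t-1}G_l(z_l,z_{l+1})\Big),\qquad f=f_N .
\]
Each coordinate occurs in at most three terms, and
$\sum_l(d_l^2+d_{l+1}^2)^{i/2}\le2\|d\|^i$ for $i\ge2$. By \eqref{linkder} and the
identity $\varphi_0\mu_i/R^i=\varphi_i$, we may therefore fix $C_0\ge1$, depending
only on $p$, so that \eqref{fbounds} holds. We may also arrange that the $i$-th
derivative with respect to $x$ of each term $\varphi_0G_l/C_0$ has norm at most
$\varphi_i$.

Suppose that $z_N=0$, and let $t$ be the first index with $|z_t|\le4$. By
\eqref{link} and the choice of $\chi$,
\[
\nabla^jf(x)[u_t]^j=-\frac{\varphi_j}{C_0}\Big(\frac{j!}{10^j}+\chi^{(j)}(z_t)
+\partial_z^jG_t(z_t,z_{t+1})\Big)\le-\frac{\varphi_j}{50\,C_0},
\]
where the term in $G_t$ is absent if $t=N$. Thus \eqref{bad} holds, with
$\kappa_0=1/(50C_0)$, at every point orthogonal to $u_N$.

$\bullet$ \emph{The answers.} We construct $f$ in stages $t=1,\dots,N-1$, starting
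from any unit vector $u_1$. At the start of stage $t$, the vectors
$u_1,\dots,u_t$ and the links $G_1,\dots,G_{t-1}$ are fixed, and hence so is
$f_t$. The \emph{closing} request of the stage is the first that brings the number
of its sharp requests of some order $i$ to at least $\nu_i$. Earlier requests of
the stage are answered by the exact derivatives of $f_t$.

At the closing request, we choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and to
all request points so far, including the current one. We build $G_t$ from a ramp
for which $Z_{i-j}$ consists of the values $|z_t|-2$ at the non-closing sharp
requests of order $i$ in this stage $(j<i\le p)$. There are fewer than $\nu_i$ of
these. The closing request is then answered from $f_{t+1}$.

If stage $N-1$ closes, all later requests are answered exactly. If the algorithm
stops during a stage $t\le N-1$, we define $G_t$ in the same way and take any ramps
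for the remaining links. We then choose $u_{t+1},\dots,u_N$ orthogonal to all
request points and to the returned point. The bound on $n$ makes these choices
possible.

$\bullet$ \emph{Admissibility.} At a request point of stage $t$, we have $z_l=0$ for
all $l>t$. Near this point, therefore,
$f=f_{t+1}=f_t-\varphi_0G_t(z_t,z_{t+1})/C_0$. The closing request is thus answered
exactly. For any other request, of order $i$ say, the error is the $i$-th
derivative of the last term at $z_{t+1}=0$. By \eqref{hidden}, it is zero if
$i<j$. It is also zero if the request is sharp, by the choice of $Z_{i-j}$; here
$i>j$, since a sharp request of order $j$ closes the stage. In the remaining case
the error is at most $\varphi_i$, which the request permits.

Finally, each closed stage contributes at least $R$ to $\sum_i\ell_iQ_i$. Either
all $N-1$ stages close, or the returned point is orthogonal to $u_N$.
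\end{proof}

\subsection{Orders beyond two}

For $j\ge3$, we must deal with the freedom to choose $\delta_j$ in \eqref{opt}.
Three extra variables, carrying a helical valley, force this radius to be small.

\begin{lemma}\label{helix}
Let $3\le j\le p$. There are a constant $\kappa_h>0$ and a $C^\infty$ function $h$
on $\RR^3$, minimal at the origin and with $\|\nabla^ih\|\le1$ for
$1\le i\le p+1$, such that
\[
\phi_{h,j}^\delta(y)\ge\kappa_h\delta^{j+1}
\qquad\mbox{for all }y\in\RR^3\mbox{ and }\delta\in(0,1].
\]
\end{lemma}

\begin{proof}
Identify $\RR^3$ with $\RR\times\mathbb C$, and let $\zeta(s)=e^{-is}(1+is)-1$,
where $i$ is the imaginary unit in this proof. The real part of $\zeta(s)$ is even
and equals $s^2/2+\calO(s^4)$. Its imaginary part is odd and equals
$-s^3/3+\calO(s^5)$.

We choose $\Theta(\zeta)=\sqrt{1+|\zeta|^2}+\beta(\zeta)$ so that the coefficient
of $s^{j+1}$ in $\Theta(\zeta(s))$ is positive, with $\beta$ smooth, supported in
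$|\zeta|\le1$, and such that $\|\nabla\beta(\zeta)\|\le|\zeta|/2$. To do so, let
$\vartheta$ be a smooth function supported in the unit disc and equal to 1 near 0.
\begin{itemize}
\item If $j=3$, take $\beta=0$. The coefficient is $1/8$.
\item If $j$ is even, take
$\beta=-\varepsilon(\mathrm{Re}\,\zeta)^{(j-2)/2}(\mathrm{Im}\,\zeta)\vartheta(\zeta)$
with $\varepsilon>0$ small. The square root is even in $s$ and does not contribute
to the coefficient.
\item If $j\ge5$ is odd, take
$\beta=A(\mathrm{Re}\,\zeta)^{(j+1)/2}\vartheta(\zeta/\varepsilon)$, first with $A$
large and then with $\varepsilon$ small. The monomial has degree at least 3, so
$\|\nabla\beta(\zeta)\|\le CA\varepsilon|\zeta|$.
\end{itemize}
In all cases $\|\nabla\Theta(\zeta)\|\ge\min[1,|\zeta|]/5$, and the coercive
function $\Theta$ is minimal at 0.

Set $h(t,\omega)=\Theta(e^{-it}\omega-1)$, which is minimal at $(0,1)$. Each of its
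derivatives of positive order is bounded, because $h$ is the sum of
$\sqrt{1+|\omega-e^{it}|^2}$ and a function that is periodic in $t$ and supported
in $|\omega|\le2$. Moreover, $h$ is invariant under the isometries
$(t,\omega)\mapsto(t+s,e^{is}\omega)$, so it suffices to consider $y=(0,\omega)$.

For $|\omega|\le2$ and $s>0$, the displacement
$d(s)=(s,(e^{is}-1)\omega)=s(1,i\omega)+\calO(s^2)$ has norm at most $3s$ and
satisfies $h(y+d(s))=h(y)$. Taylor's theorem gives, uniformly in $\omega$,
\[
h(y)-T_{h,j}(y,d(s))=\Gamma(\omega)s^{j+1}+\calO(s^{j+2}),\qquad
\Gamma(\omega)=\frac{\nabla^{j+1}h(y)[(1,i\omega)]^{j+1}}{(j+1)!}.
\]
Now $\Gamma(1)$ is the coefficient of $s^{j+1}$ in $h(s,1+is)=\Theta(\zeta(s))$,
and is thus positive. Hence $\Gamma\ge\Gamma(1)/2$ on some disc
$|\omega-1|\le\varepsilon_0\le1$. On this disc, the choice $s=\delta/3$ proves the
claim for all $\delta$ below a fixed threshold. Outside it,
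$\|\nabla h(y)\|\ge\varepsilon_0/5$, and so
$\phi_{h,j}^\delta(y)\ge\varepsilon_0\delta/10$ for all $\delta$ below a fixed
threshold. Since $\phi_{h,j}^\delta$ is nondecreasing in $\delta$, reducing
$\kappa_h$ extends the claim to $(0,1]$. It remains to translate $h$ and multiply
it by a small constant.
\end{proof}

All orders can now be treated together.

\begin{lemma}\label{dichotomy}
There is a $\kappa_*>0$, depending only on $p$, for which the following holds. Let
$1\le j\le p$. If $j=2$, take a 2-schedule and set $\xi=\varphi_2$. Otherwise, take
a 1-schedule and set $\xi=\varphi_1^{1/j}$. Suppose that a deterministic algorithm
makes at most $Q$ requests on $\calF(n,\Delta)$, where $n\ge\Delta/\varphi_0+Q+4$.
Then, for some $f\in\calF(n,\Delta)$ and some admissible answers, either
\begin{equation}\label{many}
\sum_i\ell_iQ_i\ge\frac\Delta{3\varphi_1},
\end{equation}
or the returned point satisfies $\phi_{f,j}^\delta(x)\ge2\kappa_*\xi\delta^j$ for
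every $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
We may force the algorithm to return a point after at most $Q$ requests whatever
the answers, as this does not alter it on $\calF(n,\Delta)$. Apply
Lemma~\ref{chain} with $N=\lfloor\Delta/\varphi_0\rfloor$. Since
$N\varphi_1^2\le\Delta\varphi_2\le\Delta$, the resulting function is in the class.
Since $N-1\ge\Delta/(3\varphi_0)$, the first alternative of that lemma implies
\eqref{many}. If $j\le2$ and \eqref{bad} holds, one of the displacements
$\pm\delta u$ shows that $\phi_{f,j}^\delta(x)\ge\kappa_0\xi\delta^j/j!$.

For $j\ge3$, we apply Lemma~\ref{chain} in the first $n-3$ variables only. We use
the function $\tilde f(x,y)=f(x)+h(y)\in\calF(n,\Delta)$, and add the exact
derivatives of $h$ to the answers. Clearly
$\phi_{\tilde f,j}^\delta\ge\max[\phi_{f,j}^\delta,\phi_{h,j}^\delta]$. Suppose that
$\nabla f(x)[u]\le-\kappa_0\varphi_1$ at the returned point. If
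$\delta\ge\kappa_0\xi/2$, Lemma~\ref{helix} gives
$\phi_{h,j}^\delta(y)\ge\frac12\kappa_h\kappa_0\xi\delta^j$. Otherwise, note that
$\varphi_i\le\varphi_1^{(p+1-i)/p}\le\varphi_1\xi^{1-i}$ for $2\le i\le p$, because
the $\ell_i$ are nonincreasing and $j\le p$. By \eqref{fbounds},
\[
\phi_{f,j}^\delta(x)\ge\varphi_1\delta\Big(\kappa_0-\sum_{i=2}^j
\frac{(\delta/\xi)^{i-1}}{i!}\Big)\ge\tfrac12\kappa_0\xi^j\delta
\ge\tfrac12\kappa_0\xi\delta^j .\qedhere
\]
\end{proof}

\subsection{The lower bound}

We say that an algorithm \emph{attains $\epsilon_j$} on $\calF(n,\Delta)$ if, for
every function in the class and all admissible answers, it returns a point that
satisfies the $j$-th inequality in \eqref{opt} for some $\delta_j\in(0,1]$.

\begin{theorem}\label{lower}
Let $a\ge0$, $1\le j\le p$, $\Delta\ge3$ and $0<\epsilon_j\le\kappa_*$, and let
$n\ge3\Delta(\kappa_*/\epsilon_j)^{\pi_j}$. Every deterministic algorithm that
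attains $\epsilon_j$ on $\calF(n,\Delta)$ has worst-case evaluation cost at least
\[
\frac\Delta3\Big(\frac{\kappa_*}{\epsilon_j}\Big)^{\pi_j}.
\]
\end{theorem}

\begin{proof}
Let $W=(\kappa_*/\epsilon_j)^{\pi_j}$, and suppose that the cost is always less than
$\Delta W/3$. Each request costs at least 1, so there are at most
$Q=\lfloor\Delta W/3\rfloor$ requests. If $j=2$, let $r$ achieve the maximum in
\eqref{pi}; otherwise let $r=p$. With $\iota=p+1-r$ and $R=\rho_r$, set $\ell_i=R$
for $i\le\iota$ and $\ell_i=R^{\,b^{i-\iota}}$ for $i>\iota$.

This is a schedule of the type required in Lemma~\ref{dichotomy}, with
$\varphi_0=w_r\ge1/W$ and $\xi=\tau_j=\epsilon_j/\kappa_*$. In particular,
$n\ge3\Delta W\ge\Delta/\varphi_0+Q+4$. The second alternative of that lemma would
contradict \eqref{opt}, so \eqref{many} holds.

For $i\ge\iota$, the $\ell_i$ are those of \eqref{spacing} with
$\varphi=R^{S_r}$, and \eqref{balance} gives $\varphi_i^{-a}=\ell_iR^{-b^r}$. For
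$i<\iota$, we have $\varphi_i^{-a}\ge\varphi_\iota^{-a}=\ell_iR^{-b^r}$. By
\eqref{many} and \eqref{vertices}, the cost is at least
\[
\sum_iQ_i\varphi_i^{-a}\ge\frac{\Delta R^{-b^r}}{3\varphi_1}
=\frac{\Delta R^{1-b^r}}{3w_r}=\frac{\Delta W}3,
\]
which is a contradiction.
\end{proof}

\noindent
Applying this theorem to the index $j$ that dominates \eqref{order} shows that
Theorem~\ref{main} is sharp for all tolerance vectors with a sufficiently small
entry, apart from the logarithm at exceptional $a$. Our last result shows that
an optimal count and an optimal cost are in general incompatible.

\begin{corollary}\label{separation}
Let $p\ge2$, $j\le p$, $j\ne2$, $A\ge1$ and $\Delta\ge3$, and suppose that
$\gamma=(\epsilon_j/\kappa_*)^j\le(6A)^{-p(p-1)}$. For $n$ large enough, a
deterministic algorithm that attains $\epsilon_j$ on $\calF(n,\Delta)$ with at most
$A\Delta\gamma^{-(p+1)/p}$ requests has worst-case cost at least
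$(6A)^{-p}\Delta\gamma^{-(1+a+1/p)}$.
\end{corollary}

\begin{proof}
Take $R=(6A)^{p-1}\gamma^{1/p}$ and $\ell_2=\dots=\ell_p=\gamma^{1/p}/(6A)$. Then
$\varphi_1=\gamma$ and $\xi=\epsilon_j/\kappa_*$, so \eqref{many} holds as before.
The orders $i\ge2$ contribute at most $\Delta/(6\gamma)$ to its left-hand side.
Hence $Q_1\ge\Delta/(6\gamma R)$, and each of these requests costs at least
$\gamma^{-a}$.
\end{proof}

\noindent
The exponent of $1/\epsilon_j$ here is $j(1+a+1/p)$, which exceeds
$\pi_j=j(1+a+1/S_p)$ whenever $a>0$. For equal tolerances, $p\ge2$ and $q\ne2$, no
retuning of the accuracies in \al{AR$qp$EDA2}, or in any other deterministic method
that keeps the count \eqref{GTbound}, can therefore reach the cost of
\al{AR$qp$MS}.

\section{Conclusions}

We have determined, for every model degree, optimality order and price exponent,
the exponents of the dimension-free cost at which deterministic algorithms can find
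strong approximate minimizers with dynamic accuracy. The evaluation bound of
\cite{GT} is recovered, and sharpened, at $a=0$. For $a>0$, the term $1/p$ in the
first-order exponent is replaced by $1/S_p$, which decreases geometrically with
$p$.

The constants in our bounds have not been optimized, the factor $f(x_0)-\flow$ of
\cite{GT} has become $1+f(x_0)-\flow$, and the work of minimizing the models is not
counted. Two questions are not settled here: whether the logarithm at the finitely
many exceptional values of $a$ is necessary, and what the exponents become for
general $p$, $q$ and $a$ when the algorithm may randomize, a case that
Theorem~\ref{lower} does not cover.

\end{document}
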